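# Cascaded divide-and-conquer: near-optimal ridge leverage score sampling for every spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge leverage score sampling gives an accurate Nyström approximation from $\tilde O(d)$ landmarks, where $d$ is the effective dimension. The fastest known sampler for general bounded kernels compares $\min(n,n/\lambda)$ of the $n$ points with about $d$ landmarks each, where $\lambda$ is the ridge. We show that most of these comparisons can be avoided. We apply the divide-and-conquer (DAC) scores of Cherfaoui, Kadri and Ralaivola repeatedly, first on small blocks of many points and then on large blocks of few points. The number of kernel evaluations is bounded by an explicit function of the eigenvalues of the Gram matrix, which the algorithm does not need to know. For every eigenvalue profile, we prove a lower bound that matches it up to logarithmic factors. For eigenvalues of order $nj^{-\beta}$ and $\lambda\ge1$, the number of evaluations drops from $\tilde O(dn/\lambda)$ to the optimal $\tilde\Theta(n/\lambda+d^2)$, and the running time from $\tilde O(d^2n/\lambda)$ to $\tilde O(n/\lambda+d^3)$. For the same spectra, approximating all the scores requires $\tilde\Omega(nd)$ evaluations.

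Ridge leverage scores, Nyström approximation, divide and conquer, query complexity.

## 1 Introduction

A kernel method [1] sees $n$ data points through their Gram matrix $K$, which is too large to form when $n$ is large. The Nyström method [2] replaces $K$ by an approximation built from a few *landmarks*. If these are drawn according to the *ridge leverage scores* at level $\lambda$, then $\tilde O(d)$ landmarks give spectral error $\lambda$, where $d$ is the sum of the scores [3, 4]. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log n$.

Exact scores cost as much as inverting $K$, so they are approximated. The recursive sampler [4], SQUEAK [5] and BLESS [6] compare each candidate point with a dictionary of about $d$ landmarks. Cherfaoui, Kadri and Ralaivola [7] proposed a simpler scheme, called DAC, which cuts the data into blocks and computes the scores inside each block. Small blocks are cheap, and their scores are always upper bounds on the true ones. However, these bounds can be too loose to give a small landmark set. This raises the question of how much work per point leverage score sampling really needs.

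Here, we answer this question up to logarithmic factors. A loose upper bound is enough to discard a point, and small blocks already discard most points. We therefore run DAC in a cascade, enlarging the blocks only when they stop removing points. For a kernel with unit diagonal and $\lambda\ge1$, the cascade selects $\tilde O(d)$ landmarks with

$$\tilde O\Big(1+\frac1\lambda\sum_{j=1}^n\min(j,d)\,\sigma_j\Big)$$

kernel evaluations, where $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $K$. The bound for BLESS is the same expression with $d$ in place of $\min(j,d)$. We prove that no algorithm with access to the entries of $K$ does better, for any eigenvalue profile, up to logarithmic factors and an additive $\tilde O(d^2)$. Our bounds cover every $\lambda>0$ and the whole trade-off between landmarks and evaluations.

Section 2 fixes the notation and discusses earlier samplers. Section 3 presents the algorithm and its guarantee (Theorem 4). Section 4 proves the lower bounds (Theorems 6 and 7). Section 5 treats polynomially decaying spectra and kernel ridge regression.

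## 2 Nyström method and ridge leverage score sampling

### 2.1 Nyström approximation

Let $k$ be a positive kernel with reproducing kernel Hilbert space $\mathcal H_k$, and let $x_1,\dots,x_n$ be arbitrary points. We assume $k(x_i,x_i)\le1$. In general this is achieved by reading the diagonal and rescaling $k$ and $\lambda$.

Put $\phi_i:=k(x_i,\cdot)$ and $C:=\sum_i\phi_i\phi_i^T$. We work in the span of the $\phi_i$, whose dimension is at most $n$. The matrix $K$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, and $C$ has the same nonzero eigenvalues. We write $T_j:=\sum_{i>j}\sigma_i$.

For $E\subseteq[n]$, the Nyström approximation is $\hat K:=K_{[n],E}(K_E)^+K_{[n],E}^T$. If $P$ is the orthogonal projection on the span of $\{\phi_i\}_{i\in E}$, then $K-\hat K$ is the Gram matrix of the vectors $(I-P)\phi_i$. Hence $\hat K\preceq K$ and $\|K-\hat K\|=\|(I-P)C(I-P)\|$.

### 2.2 Approximated ridge leverage scores

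For $\lambda>0$, the scores and the effective dimension are

$$l_i:=[K(K+\lambda I)^{-1}]_{i,i}=\phi_i^T(C+\lambda I)^{-1}\phi_i,\qquad d:=\max\Big\{1,\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\Big\}.$$

A sampler returns weights $w_i\ge0$ whose support is the landmark set $E$. With $C_w:=\sum_iw_i\phi_i\phi_i^T$, we call $w$ *$\varepsilon$-accurate* if

$$(1-\varepsilon)(C+\lambda I)\preceq C_w+\lambda I\preceq(1+\varepsilon)(C+\lambda I).\tag{1}$$

This is the usual guarantee of leverage score sampling. The weighted landmarks then determine every $\sigma_j+\lambda$, and the score of any point compared with them, up to a factor $1\pm\varepsilon$. Multiplying the left inequality by $I-P$ on both sides gives $\|K-\hat K\|\le\varepsilon\lambda/(1-\varepsilon)$. For $\varepsilon\le1/2$ we therefore have

$$K-\lambda I\preceq\hat K\preceq K.\tag{2}$$

The recursive sampler [4], which builds on [8], uses $\tilde O(nd)$ evaluations and $\tilde O(nd^2)$ operations. BLESS [6] replaces $n$ by $\min(n,n/\lambda)$ in both bounds. It is the best result we know for general bounded kernels, and recent work such as [9] relies on it. Randomly pivoted Cholesky [10, 11] reads a full column per landmark. The $\tilde O(n)$ method of [12] uses an analytic formula for stationary kernels, with an asymptotic guarantee under assumptions on the data density. On the negative side, [13] proves that $\Omega(nd)$ evaluations are needed to approximate the $n$ dual coefficients of kernel ridge regression.

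DAC [7] computes scores inside blocks. We need its weighted form. For a block $S$, let $K_{w,S}:=(\sqrt{w_iw_{i'}}\,k(x_i,x_{i'}))_{i,i'\in S}$, and for $i\in S$ let

$$\hat l_i:=[K_{w,S}(K_{w,S}+\lambda I)^{-1}]_{i,i}=w_i\,\phi_i^T\Big(\sum_{i'\in S}w_{i'}\phi_{i'}\phi_{i'}^T+\lambda I\Big)^{-1}\phi_i .\tag{3}$$

The last expression shows that removing points from a block can only increase the remaining scores, which is Corollary 1 of [7]. For unit weights, [7] also proves $\sum_i\hat l_i\le\sum_il_i+n(1-1/\kappa)$, where $\kappa$ is the condition number of $K+\lambda I$. This bound is at least $n/2$ once $\kappa\ge2$.

## 3 Cascaded Divide And Conquer algorithm

Algorithm 1 maintains a weighted set $A$ of surviving points. In each round it runs DAC on $A$. If at least half of the scores are small, it discards about half of the points with a small score. Otherwise we say that the round *stalls*, and the block size is doubled.

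---

**Data:** $x_1,\dots,x_n$; $\lambda>0$; $\varepsilon\in(0,1/2]$; $\gamma\in(0,1)$; a target size $m\ge0$ (by default $m=0$)
**Result:** landmarks $E$ and weights $w$

1. Let $L=\ln(8n/\gamma)$, $\theta=\varepsilon^2/(64L)$, $p=\min\{1,1/(\theta\lambda)\}$ and $s=s_0=\lceil8/\theta\rceil$.
2. Put each $i$ in $A$ independently with probability $p$, with weight $w_i=1/p$. Points outside $A$ have weight $0$.
3. **while** $|A|>m$ **do**
   - Partition $A$ in any way into $\lceil|A|/s\rceil$ blocks of size at most $s$.
   - Compute the scores (3) in each block, and let $B=\{i\in A:\hat l_i\le\theta\}$.
   - **if** $|B|\ge|A|/2$: for each $i\in B$, toss a fair coin and either double $w_i$ or remove $i$ from $A$;
   - **else if** $s<|A|$: double $s$;
   - **else** exit the loop.
4. Return $E=A$ and $w$.

**Algorithm 1:** Cascaded DAC for ridge leverage score sampling.

---

Repeatedly subsampling rows of certified low leverage is a known idea [8, 14], and the proof of Lemma 2 follows the resparsification analysis of [15] (see also [5]). Lazy evaluation has been used to speed up greedy pivoting [16]. What is new here is the growing block size, the resulting cost bound, and its optimality.

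The cost is governed by the nonincreasing sequence

$$n_0:=\min\{n,n/\lambda\},\qquad n_j:=\min\{n,T_j/\lambda\}\quad(j\ge1).$$

We will see that about $n_j$ points survive blocks of size about $j$. For $u\ge0$, define

$$W(u):=\sum_{0\le j<3d,\ n_j\ge u}n_j .$$

If $K$ has unit diagonal and $\lambda\ge1$, then $W(0)=\lambda^{-1}\sum_j\min(j,\lceil3d\rceil)\sigma_j$.

At most $2d$ eigenvalues are at least $\lambda$, and the others sum to at most $2\lambda d$. Hence

$$n_j\le2d\quad\text{for all } j\ge2d.\tag{4}$$

We first bound the number of large scores in a block. No assumption is made on how the block was chosen.

**Lemma 1.** *Let $V$ be a subspace of dimension at most $j$, and let $\rho_i\ge\operatorname{dist}(\phi_i,V)^2$. For every weighted block $S$,*

$$\#\{i\in S:\hat l_i>\theta\}\le\frac j\theta+\sum_{i\in S}\min\Big\{1,\frac{w_i\rho_i}{\theta\lambda}\Big\}.$$

*Proof.* Let $S':=\{i\in S:w_i\rho_i<\theta\lambda\}$ and $C':=\sum_{i\in S'}w_i\phi_i\phi_i^T$. Each point of $S\setminus S'$ contributes $1$ to the right-hand side, so it remains to count the large scores in $S'$.

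By Ky Fan's principle, the eigenvalues of $C'$ after the $j$ largest sum to at most the trace of $C'$ on $V^\perp$. This trace is at most $\sum_{i\in S'}w_i\rho_i$. Since the scores only increase when $S$ is replaced by $S'$,

$$\sum_{i\in S'}\hat l_i\le\operatorname{Trace}\big(C'(C'+\lambda I)^{-1}\big)\le j+\frac1\lambda\sum_{i\in S'}w_i\rho_i .$$

Dividing by $\theta$ gives the claim. □

Next we show that the sampling errors do not accumulate. We use two inequalities for symmetric matrices of dimension at most $n$.

- *Matrix Chernoff* [17]. If the $X_i$ are independent, $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i\preceq\mu I$, then $\Pr(\|\sum_iX_i\|\ge u)\le n(e\mu/u)^{u/R}$ for $u\ge\mu$.
- *Matrix Freedman* [18]. Let $Y_t$ be a martingale with $Y_0=0$ and increments $\Delta_t$ of norm at most $R$. Let $\Gamma_t:=\sum_{t'\le t}\mathbb E[\Delta_{t'}^2\mid\text{past}]$. The probability that $\|Y_t\|\ge\varepsilon$ and $\|\Gamma_t\|\le v$ for some $t$ is at most $2n\exp\big(-\varepsilon^2/(2v+2R\varepsilon/3)\big)$.

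In the proofs, all weights start at $1$ and the coins are revealed one at a time, beginning with those of step 2. Each coin changes a single weight and preserves its conditional mean. The partitions may depend on past coins.

**Lemma 2.** *With probability at least $1-3\gamma/8$, the weights are $\varepsilon$-accurate at all times.*

*Proof.* Let $\psi_i:=(C+\lambda I)^{-1/2}\phi_i$, so that $\|\psi_i\|^2=l_i\le1/\lambda$ and $\sum_i\psi_i\psi_i^T\preceq I$. Property (1) says that the martingale

$$Y:=\sum_i(w_i-1)\psi_i\psi_i^T$$

has norm at most $\varepsilon$. We stop it at the first coin after which this fails.

The coins of step 2 have no effect if $p=1$. If $p<1$, the increment for point $i$ has norm at most $l_i/p\le\theta$, and its variance is $(1/p-1)l_i\psi_i\psi_i^T\preceq\theta\psi_i\psi_i^T$.

Consider a later coin for point $i$, up to and including the stopping time. Property (1) held at the start of its round, so by (3),

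$$\theta\ge\hat l_i\ge w_i\phi_i^T(C_w+\lambda I)^{-1}\phi_i\ge w_il_i/2 .$$

The increment $\pm w_i\psi_i\psi_i^T$ thus has norm at most $2\theta$, and its square is $w_i^2l_i\psi_i\psi_i^T$.

To bound the total variance, give each point its own independent sequence of coins in advance. For $a\ge0$ put $v_a:=2^a/p$. Let $\xi_{i,a}$ indicate that point $i$ is kept by its coin of step 2 and by its first $a$ fair coins, so that $\mathbb E\xi_{i,a}=1/v_a$. Point $i$ tosses at most one fair coin at weight $v_a$. It does so only if $\xi_{i,a}=1$ and $v_al_i\le2\theta$. Therefore

$$\Gamma_t\preceq\theta I+\sum_iU_i\psi_i\psi_i^T,\qquad U_i:=\sum_{a:\ v_al_i\le2\theta}l_iv_a^2\,\xi_{i,a}.$$

The $U_i$ are independent. Summing geometric series gives

$$\mathbb EU_i\le4\theta,\qquad \|U_i\psi_i\psi_i^T\|=l_iU_i\le\tfrac43(2\theta)^2\le6\theta^2.\tag{5}$$

Apply matrix Chernoff with $\mu=4\theta$, $R=6\theta^2$ and $u=30\theta$. It shows that $\|\Gamma_t\|\le31\theta$ for all $t$, except with probability $ne^{-5/\theta}\le\gamma/8$. Matrix Freedman with $v=31\theta$ and $R=2\theta$ bounds the remaining failure probability by $2ne^{-\varepsilon^2/(64\theta)}=\gamma/4$. □

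We now control the sum that appears in Lemma 1. Put $\rho_{0,i}:=1$. For $j\ge1$, let $\rho_{j,i}$ be the squared distance from $\phi_i$ to the span of $j$ leading eigenvectors of $C$, so that $\sum_i\rho_{j,i}=T_j$. Define

$$Z_j:=\sum_iz_{j,i},\qquad z_{j,i}:=\min\Big\{1,\frac{w_i\rho_{j,i}}{\theta\lambda}\Big\}.$$

After step 2 every nonzero weight is at least $\theta\lambda$, and so $Z_0=|A|$.

**Lemma 3.** *With probability at least $1-\gamma/8$, we have $Z_j\le(\frac32n_j+1)/\theta$ for all $j\ge0$ and at all times.*

*Proof.* We have $Z_j=0$ for $j\ge n$. Fix $j<n$. Each $z_{j,i}$ is a concave function of $w_i$, so $M:=\prod_i(1+z_{j,i})$ is a nonnegative supermartingale.

When all weights equal $1$ we have $Z_j\le n_j/\theta$, so the initial value of $M$ is at most $e^{n_j/\theta}$. Also $M\ge2^{Z_j}$ at all times, because $1+z\ge2^z$ on $[0,1]$. By the maximal inequality for nonnegative supermartingales, $Z_j\ln2\le n_j/\theta+L$ at all times, except with probability $e^{-L}$.

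We conclude with $1/\ln2\le\frac32$, $\frac32L\le1/\theta$ and a union bound over $j$. □

Combining the three lemmas gives the main guarantee.

**Theorem 4.** *For every data set and every choice of partitions, the following hold together with probability at least $1-\gamma$.*

1. *The output of Algorithm 1 is $\varepsilon$-accurate. In particular, $K-\lambda I\preceq\hat K\preceq K$.*
2. *The number of landmarks is at most $\max\{m,14d/\theta\}$, where $1/\theta=64\varepsilon^{-2}\ln(8n/\gamma)$.*
3. *The number of kernel evaluations is $O\big(\theta^{-2}(1+W(\theta m/12))\big)$.*
4. *There are $O(L)$ rounds and $O\big(\theta^{-3}(1+\sum_{j<3d}(j+1)n_j)\big)$ arithmetic operations.*

*All implied constants are absolute.*

*Proof.* Assume the events of Lemmas 2 and 3. Item 1 is then immediate.

*Number of landmarks.* If the algorithm ends with $|A|>m$, its last round stalled with a single block. Take $j=\lceil2d\rceil$. By Lemmas 1 and 3 and by (4),

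$$|A|<2j/\theta+2Z_j\le(2j+3n_j+2)/\theta\le14d/\theta .$$

*Size of $A$ at a doubling.* Suppose that $s=js_0$ is doubled, where $j$ is a power of two. Since $s<|A|$, there are at most $2|A|/s$ blocks. Summing Lemma 1 over them gives

$$\frac{|A|}2<\frac{2|A|}s\cdot\frac j\theta+Z_j\le\frac{|A|}4+Z_j .$$

Thus $|A|<(6n_j+4)/\theta$. Since $|A|>s\ge8j/\theta$, we have $4/\theta<|A|/2$, and so

$$\max\{m,8j/\theta\}<|A|<12n_j/\theta.\tag{6}$$

It follows that $n_j>\theta m/12$ and $n_j>2j/3$. By (4), the latter forces $j<3d$.

*Work at one block size.* Call a *phase* the set of rounds that use a given $s$. Let $a$ be the size of $A$ when the phase starts, and put $F:=4a+\lceil8L\rceil$. If the phase tosses more than $F$ coins, then fewer than $a\le F/4$ of its first $F$ coins removed a point. By Hoeffding's inequality this has conditional probability at most $e^{-F/8}\le e^{-L}$. There are at most $n$ phases, so with probability at least $1-\gamma/8$ it happens in none of them.

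A round that does not stall tosses at least $|A|/2$ coins, and a phase contains at most one stall. Hence the sum of $|A|$ over the rounds of the phase is $O(a+L)$. A round costs at most $|A|s$ evaluations and $O(|A|s^2)$ operations.

*Total cost.* In the first phase, $s=O(1/\theta)$, and $a+L=O((n_0+1)/\theta)$ by Lemma 3. This phase costs $O(\theta^{-2}(n_0+1))$ evaluations. It takes place only if $\theta m<\frac32n_0+1$, which implies that $n_0\ge\theta m/12$ or $n_0<1$. In both cases the cost is within item 3.

In the phase that follows the doubling of $js_0$, we have $s=O(j/\theta)$, and $a+L=O(n_j/\theta)$ by (6). This phase costs $O(\theta^{-2}jn_j)$ evaluations and $O(\theta^{-3}j^2n_j)$ operations. By monotonicity,

$$jn_j\le2\sum_{j/2<i\le j}n_i,\qquad j^2n_j\le4\sum_{j/2<i\le j}i\,n_i .$$

These ranges are disjoint for distinct powers of two, and each index in them satisfies $i<3d$ and $n_i>\theta m/12$. Summing gives item 3 and the operation count. Step 2 takes $O(1+|A|)$ operations if the gaps between sampled indices are drawn as geometric variables.

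*Rounds.* There are at most $1+\log_2n$ stalls. Every other round multiplies the expected size of $A$ by at most $3/4$. So more than $\lceil7L\rceil$ such rounds occur with probability at most $n(3/4)^{7L}\le\gamma/8$.

The failure probabilities add up to less than $\gamma$. □

Since $W(0)\le4d\min(n,n/\lambda)$, the cascade is never slower than BLESS by more than logarithmic factors. The proof also remains valid if, for $j\ge1$, $n_j$ is replaced by the smaller quantity $\min_{\dim V\le j}\sum_i\min\{1,\operatorname{dist}(\phi_i,V)^2/\lambda\}$, in which an outlier counts at most once.

## 4 Lower bounds

Fix $\lambda>0$ and any sequence $\sigma_1\ge\dots\ge\sigma_n\ge0$ with $\sum_j\sigma_j\le n$. We assume $\sigma_1\ge2\lambda$, since otherwise $\hat K=0$ already has error below $2\lambda$.

Let $\mathcal K(\sigma)$ be the set of $n\times n$ positive semidefinite matrices whose diagonal entries are at most $1$ and whose $j$-th eigenvalue is at most $\sigma_j$ for every $j$. In this section, $d$, $T_j$, $n_j$ and $W$ are computed from $\sigma$. They are monotone in $\sigma$, so Theorem 4 holds with these values on all of $\mathcal K(\sigma)$.

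The algorithms we consider read entries of $K$. They may be adaptive and randomized, and may know $\sigma$ and $\lambda$. By cutting them off, we may assume that they respect their budgets on every input.

As in [13], the hard matrices encode hidden clusters. We make the cluster sizes follow the spectrum, and we hide one item in a cluster of its own. Showing that an item is not this one amounts to guessing its cluster, in the sense of Massey [19].

Let $\pi_1\ge\pi_2\ge\cdots$ be a probability distribution, and put $\bar\pi_t:=\sum_{j>t}\pi_j$. Draw independent labels $c=(c_1,\dots,c_N)$ from $\pi$. Let $c^{(i)}$ be $c$ with $c_i$ replaced by the new label $0$.

**Lemma 5.** *Consider an algorithm that tests at most $Q$ pairs of distinct items for equality of their labels, and outputs at most $m$ items, where $m>0$. Suppose that for every $i$, its output on $c^{(i)}$ contains $i$ with probability at least $1/2$. If $N\bar\pi_t\ge4m$, then*

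$$Q\ge\frac N8\sum_{u=0}^t\bar\pi_u .$$

*Proof.* Fix the coins of the algorithm and all labels other than $c_i$. This determines the run on $c^{(i)}$. Let $q_i$ be the number of its tests that involve $i$, and let $O_i$ be the event that it outputs $i$.

With conditional probability at least $\bar\pi_u$, the label $c_i$ differs from the labels of the first $\min(u,q_i)$ items tested against $i$ in that run. In this case the run on $c$ is identical up to the moment when the $(u+1)$-th test involving $i$ is asked. If $q_i\le u$, the two runs are identical to the end.

Counting the items output on $c$ gives $m\ge\bar\pi_t\sum_i\Pr(O_i,\ q_i\le t)$. Hence

$$\sum_i\Pr(q_i>t)\ge N/2-m/\bar\pi_t\ge N/4 .$$

Let $q_i'$ be the number of tests involving $i$ in the run on $c$. For $u\le t$ we have $\Pr(q_i'>u)\ge\bar\pi_u\Pr(q_i>t)$. Therefore $2Q\ge\sum_i\mathbb Eq_i'\ge\frac N4\sum_{u\le t}\bar\pi_u$. □

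We now turn labels into matrices. Given $m\ge1$, put

$$\ell:=\log_2(8d),\qquad u_m:=384m+6d\ell,\qquad J:=\#\{j:\sigma_j\ge2\lambda\ell\}\le2d .$$

Each $\sigma_j$ with $j>J$ is at most $3\ell\lambda\,\sigma_j/(\sigma_j+\lambda)$, so $T_J\le3\ell\lambda d$. Consequently,

$$\sum_{j<i\le J}\sigma_i\ge\frac{\lambda n_j}2\qquad\text{whenever } j\ge1\text{ and }n_j\ge u_m.\tag{7}$$

Represent each of $N$ items by a group of $h$ points, with $Nh\le n$. Set an entry of $K$ to $a\le1$ if its two points belong to items with the same label, and to $0$ otherwise. Unused points have zero rows. Reading an entry needs at most one equality test. The nonzero eigenvalues of $K$ are $ah$ times the sizes of the label classes.

Suppose that $\pi$ is supported on $\{1,\dots,J-1\}$ and that

$$ah\le2\lambda,\qquad 6N\pi_j\le\frac{\sigma_{j+1}}{ah}\quad(1\le j<J).\tag{8}$$

A binomial variable $X$ satisfies $\Pr(X\ge b)\le(e\,\mathbb EX/b)^b\le2^{-b}$ for $b\ge6\,\mathbb EX$. We take $b=\sigma_{j+1}/(ah)$, which is at least $\ell$. With probability at least $1-2d\,2^{-\ell}=3/4$, the eigenvalue of class $j$ is then at most $\sigma_{j+1}$ for every $j$. Class $0$ has eigenvalue $ah\le\sigma_1$.

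So under (8), the matrix of $c^{(i)}$ lies in $\mathcal K(\sigma)$ with probability at least $3/4$. An algorithm that succeeds with probability $2/3$ on each matrix of $\mathcal K(\sigma)$ therefore succeeds on $c^{(i)}$ with probability at least $1/2$.

**Theorem 6.** *Suppose that an algorithm reads at most $Q$ entries, returns at most $m$ landmarks, and achieves (2) with probability at least $2/3$ for every $K\in\mathcal K(\sigma)$. Then*

$$Q\ge W(u_m)/1600 .$$

*Proof.* Take $h=\lceil2\lambda\rceil$ and $a=2\lambda/h$. Since $2\lambda\le\sigma_1\le n$, we have $h\le n$. Since also $h\le\max(1,4\lambda)$, there is room for $G:=\lfloor n/h\rfloor\ge n_0/8$ groups. A group that forms a class by itself must contain a landmark, for otherwise $\hat K$ vanishes on it and $\|K-\hat K\|\ge2\lambda$.

*The term $j=0$.* We may assume $n_0\ge u_m$, since otherwise $W(u_m)=0$. Then $m\le G/48$. Let $K$ equal $a$ on the diagonal block of one uniformly random group, and $0$ elsewhere. This matrix lies in $\mathcal K(\sigma)$. The algorithm can succeed only if its run on the zero matrix reads from this group or outputs one of its points. Hence $(2Q+m)/G\ge2/3$, and $Q\ge G/4\ge n_0/32$.

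*The terms $j\ge1$.* Assume $n_1\ge u_m$, and let $t$ be the largest integer with $n_{2t+1}\ge u_m$. Put $b_j:=\sigma_{j+1}/(12\lambda)$ for $1\le j<J$, and

$$N:=\min\Big\{G,\Big\lfloor\sum_jb_j\Big\rfloor\Big\}.$$

By (7), $\sum_{j>2u}b_j\ge n_{2u+1}/24$ for $0\le u\le t$. In particular $N\ge n_1/48$.

Choose $\rho>0$ such that $\sum_j\min(b_j,\rho)=N$, and set $\pi_j:=\min(b_j,\rho)/N$. Then (8) holds. If at least $2u$ of the $b_j$ exceed $\rho$, then $\bar\pi_u\ge1/2$. Otherwise $N\pi_j=b_j$ for all $j>2u$. In both cases,

$$N\bar\pi_u\ge\min\Big\{\frac N2,\sum_{j>2u}b_j\Big\}\ge\frac{n_{2u+1}}{96}\qquad(0\le u\le t).$$

In particular $N\bar\pi_t\ge4m$. Apply Lemma 5 to the algorithm that outputs the groups containing a landmark:

$$Q\ge\frac1{768}\sum_{u=0}^tn_{2u+1}\ge\frac1{1536}\sum_{j\ge1,\ n_j\ge u_m}n_j .$$

The two bounds together give $W(u_m)\le(32+1536)Q$. □

Let $Q^*(m)$ be the least $Q$ for which an algorithm as in Theorem 6 exists. Theorems 4 and 6 give an absolute constant $c_0$ such that, for every $\sigma$, every $n\ge2$ and every $m\ge c_0d\log n$,

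$$\frac{W(c_0m)}{1600}\ \le\ Q^*(m)\ \le\ c_0\log^2n\,\Big(1+W\Big(\frac m{c_0\log n}\Big)\Big).$$

Moreover $W(u)\ge W(0)-4du$. For $m=\tilde O(d)$, the optimal cost is therefore $W(0)$, up to logarithmic factors and an additive $\tilde O(d^2)$. This additive term is the size of the landmark matrix $K_E$.

The method of [7] first computes upper bounds on all $n$ scores and then samples. The next theorem shows that this order of operations is inherently more expensive.

**Theorem 7.** *Suppose that an algorithm reads at most $Q$ entries and, with probability at least $2/3$ for every $K\in\mathcal K(\sigma)$, returns numbers $\tau_i\ge l_i$ with $\sum_i\tau_i\le m$. Then $Q\ge nj/32$ for every $j\ge1$ such that $n_j\ge u_m$.*

*Proof.* Let $t:=\lfloor(j-1)/2\rfloor$. For $1\le i<J$, put $e_i:=\min(\sigma_{i+1},\sigma_{2t+2})$ and $\pi_i:=e_i/\sum_{i'}e_{i'}$. By (7), $J\ge2t+2$ and $\sum_ie_i\ge\lambda n_j/2$. The first $2t+1$ values of $\pi$ are equal, so $\bar\pi_t\ge1/2$.

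Take $N=n$, $h=1$ and $a=\lambda n_j/(12n)$. Then $a\le\min(1,\lambda)$ and $6n\pi_i\le e_i/a$, so (8) holds.

A point that forms a class by itself has score $a/(a+\lambda)\ge n_j/(13n)$. Output the set $\{i:\tau_i\ge n_j/(13n)\}$ if it has at most $m':=13nm/n_j$ elements, and the empty set otherwise. Whenever the algorithm succeeds on $c^{(i)}$, this output contains $i$.

Since $n_j\ge104m$, we have $n\bar\pi_t\ge4m'$. Lemma 5 gives $Q\ge n(t+1)/16\ge nj/32$. □

## 5 Applications

Polynomial eigenvalue decay is the standard capacity assumption in the analysis of kernel regression [20]. Under it, our bounds take a simple form. The hidden constants and powers of $\log n$ may now depend on $\alpha$, $\beta$ and $c$.

**Corollary 8.** *Fix $\beta>1$, $c>0$ and $\alpha\in(0,1)$. Let $1\le\lambda\le n^{\alpha}$ and $D:=(n/\lambda)^{1/\beta}$. Consider the Gram matrices with diagonal at most $1$ and $\sigma_j\le cnj^{-\beta}$ for all $j$.*

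1. *Algorithm 1 finds $\tilde O(D)$ landmarks satisfying (2), with probability at least $1-1/n$. It uses $\tilde O(n/\lambda+D^2)$ kernel evaluations and $\tilde O(n/\lambda+D^3)$ operations.*
2. *Any algorithm that finds $\tilde O(D)$ such landmarks with probability $2/3$ needs $\tilde\Omega(n/\lambda+D^2)$ evaluations in the worst case.*
3. *Any algorithm that finds upper bounds on all the scores with sum $\tilde O(D)$, with probability $2/3$, needs $\tilde\Omega(nD)$ evaluations in the worst case.*

*Proof.* We have $d=O(D)$, $n_0=D^\beta$, and $n_j=O(D^\beta j^{1-\beta})$ for $j\ge1$. For $q\in\{2,3\}$ this gives

$$\sum_{j<3d}(j+1)^{q-2}n_j=O\big((D^\beta+D^q)\log n\big).$$

Item 1 follows from Theorem 4 with $\varepsilon=1/2$, $\gamma=1/n$ and $m=0$.

For the lower bounds, take $\sigma_j=c'nj^{-\beta}$, with a constant $c'\le c$ small enough that $\sum_j\sigma_j\le n$. For large $n$ we have $\sigma_1\ge2\lambda$, $d=\Theta(D)$, and $n_j=\Theta(D(D/j)^{\beta-1})$ for $1\le j\le D$. Since $d\le u_m=\tilde O(D)$, some $j=\tilde\Omega(D)$ satisfies $n_j\ge u_m$. Then $W(u_m)\ge n_0+ju_m$, and Theorems 6 and 7 give items 2 and 3. □

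Table 1 compares the guarantees. Its example has $\beta=3$ and $\lambda=n^{1/4}$, the usual choice $\lambda=n^{1/(\beta+1)}$ for regression. There, the cascade is the only method in the table whose time bound is sublinear in $n$.

**Table 1:** Cost of selecting $\tilde O(D)$ landmarks, up to logarithmic factors.

| Method | Evaluations | Operations | Example: evaluations | Example: operations |
|---|---|---|---|---|
| Recursive [4] | $nD$ | $nD^2$ | $n^{5/4}$ | $n^{3/2}$ |
| BLESS [6] | $Dn/\lambda$ | $D^2n/\lambda$ | $n$ | $n^{5/4}$ |
| Cascaded DAC | $n/\lambda+D^2$ | $n/\lambda+D^3$ | $n^{3/4}$ | $n^{3/4}$ |
| Lower bound | $n/\lambda+D^2$ | | $n^{3/4}$ | |

Writing down the factor $K_{[n],E}$ still takes $n|E|$ evaluations, but some tasks do not need it. Estimating the eigenvalues through (1) is one of them. Ridge regression is another, by the standard argument for sketched regression (see [21]).

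**Corollary 9.** *Let $y\in\mathbb R^n$, and let $f^*$ minimize $F(f):=\sum_i(f(x_i)-y_i)^2+\lambda\|f\|^2$ over $\mathcal H_k$. Let $\tilde f$ minimize $\sum_{i\in E}w_i(f(x_i)-y_i)^2+\lambda\|f\|^2$, where $E$ and $w$ are returned by Algorithm 1. With probability at least $0.9-\gamma$,*

$$F(\tilde f)\le(1+2\varepsilon^2)F(f^*).$$

*Proof.* Let $r_i:=y_i-f^*(x_i)$, so that $\sum_ir_i\phi_i=\lambda f^*$. The normal equations give $(C_w+\lambda I)(\tilde f-f^*)=\sum_i(w_i-1)r_i\phi_i$. In the notation of Lemma 2, put $g:=\sum_i(w_i-1)r_i\psi_i$. On the event of that lemma,

$$F(\tilde f)-F(f^*)=\|(C+\lambda I)^{1/2}(\tilde f-f^*)\|^2=\|(I+Y)^{-1}g\|^2\le4\|g\|^2 .$$

Stop the martingale $g$ at the same time as $Y$. Its increments are orthogonal, so by (5),

$$\mathbb E\|g\|^2\le\sum_ir_i^2(\theta+\mathbb EU_i)\le5\theta F(f^*).$$

We conclude with Markov's inequality and $200\theta\le2\varepsilon^2$. □

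Computing $\tilde f$ uses only the labels of the landmarks and $O(|E|^3)$ operations. In the setting of Corollary 8 and for fixed $\varepsilon$, the whole regression takes $\tilde O(n/\lambda+D^3)$ operations and $\tilde O(D)$ labels.

## 6 Conclusion

Block scores used in a cascade of growing blocks give a ridge leverage score sampler whose number of kernel evaluations is optimal, up to logarithmic factors, for every eigenvalue profile. Under polynomial decay, sampling from the scores is polynomially cheaper than approximating all of them. The lower bounds are worst-case over $\mathcal K(\sigma)$ and concern access through kernel evaluations, so they do not restrict methods such as [12] that use the coordinates of the data. The exact logarithmic factors remain open. The results are theoretical and the constants are not optimized, so the practical choice of $\theta$ calls for an empirical study.
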